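# Submodular Budget Allocation beyond 1 − 1/e: Improved Guarantee and Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function over the integer lattice under a knapsack constraint, without assuming diminishing returns. Soma et al. (2014) gave a $(1-1/e)$-approximation algorithm for it that runs in pseudo-polynomial time.

We first show that, with $n$ coordinates, the ratio $1-1/e+\varepsilon$ can be attained in $2^{O(\varepsilon^2n)}$ times polynomial time. In particular, a randomized polynomial-time algorithm attains $1-1/e+C\sqrt{(\log n)/n}$ for any constant $C$. A deterministic one attains $1-1/e+\Omega(1/\sqrt n)$.

We then prove that $2^{\Omega(\varepsilon^2n)}$ function evaluations are necessary, already for set functions under a cardinality constraint. The best ratio attainable with polynomially many evaluations is therefore $1-1/e+\Theta(\sqrt{(\log n)/n})$.

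## 1. Introduction

Alon et al. (2012) asked how an advertiser should divide a budget among media channels so as to reach as many customers as possible. Soma, Kakimura, Inaba and Kawarabayashi (Soma et al., 2014) identified the general problem behind this question: maximizing a monotone submodular function over the integer lattice subject to a knapsack constraint. Their main theorem gives a $(1-1/e)$-approximate solution in $O(B^5n^4\theta)$ time. Here $B$ is the budget, $n$ is the number of coordinates, and $\theta$ is the time for one evaluation of the function.

Later work has concentrated on speed. Soma & Yoshida (2018) obtained the ratio $1-1/e-\varepsilon$ in polynomial time under diminishing returns. Feldman & Karbasi (2020) obtained it, up to an additive error, for smooth continuous functions without that assumption. For set functions, the $O(n^5)$ evaluations of Sviridenko (2004) were reduced to $O(n^4)$ (Feldman et al., 2020; Kulik et al., 2021) and recently to $O(n^2)$ (Z. Jiang et al., 2026). Nearly linear time suffices if a constant $\varepsilon$ may be lost (Ene & Nguyen, 2019). These results leave two issues.

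1. *The approximation ratio.* The ratio $1-1/e$ cannot be improved by a constant (Nemhauser & Wolsey, 1978; Feige, 1998), but this does not determine the best ratio for a given $n$. Partial enumeration leaves a surplus of order $1/n$ (see, e.g., Filmus & Ward, 2012). Under a cardinality bound $k$, greedy attains $1-(1-1/k)^k$ (Nemhauser et al., 1978), and measured continuous greedy attains $1-(1-k/n)^{n/k}$ for constant $k/n$ (Feldman et al., 2011; Filmus et al., 2024). Together these formulas suggest a surplus of order $1/\sqrt n$ in the cardinality case. The second one, however, needs the budget to be a noticeable fraction of the total cost, whereas on the lattice every coordinate may be able to absorb the whole budget. The strongest explicit lower bound we know for the ratio $1-1/e+\varepsilon$ is $2^{\Omega(\varepsilon^3n)}$, which holds even for quantum algorithms (Y. Jiang et al., 2026).

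2. *The dependence on the budget.* An algorithm for set functions can be used on the lattice by creating one element for each level of each coordinate, but it then takes pseudo-polynomial time.

### Our Contribution

We settle the first issue up to constant factors, with algorithms whose dependence on the capacities is polylogarithmic.

- We attain the ratio $1-1/e+\varepsilon$ in $\tilde O((n^3+2^{O(\varepsilon^2n)}n^2)\theta)$ time (Theorem 2.1). This gives $1-1/e+\Omega(\sqrt{(\log n)/n})$ in $\tilde O(n^3\theta)$ time. To our knowledge, this ratio is new even for set functions under a cardinality constraint.
- We attain $1-1/e+\Omega(1/\sqrt n)$ deterministically in $\tilde O(n^{3.5}\theta)$ time (Theorem 2.4).
- We show that the exponent $\varepsilon^2n$ is optimal (Theorem 4.1).

The results are asymptotic, and we have not optimized the constants, which are large. For set functions and the ratio $1-1/e$ itself, the algorithm of Z. Jiang et al. (2026) remains faster.

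The main new ingredient is a greedy algorithm with fictitious prices. We put a small surcharge on almost every move and exempt a sparse random family of moves. The surcharge makes greedy more selective, and it does harm only when it keeps greedy away from a coordinate of the optimum. In that case an exemption would have led greedy to buy at least half of that coordinate, which makes the rest of the optimum cheaper. The gain outweighs the harm if an $\Omega(\varepsilon)$ fraction of the optimum is exempt. A change of measure shows that such a favorable outcome has probability $2^{-O(\varepsilon^2n)}$.

The other ingredients have precedents. Decreasing thresholds are due to Badanidiyuru & Vondrák (2014), and Soma & Yoshida (2018) used them on the lattice. Rounding enumerated coordinates by value appears in Feldman & Karbasi (2020). Our treatment of valuable coordinates is a lattice version of the two-element analysis of Feldman et al. (2020) and Kulik et al. (2021). It matches the precision to the scale of the enumerated elements, as does the cubic algorithm of Z. Jiang et al. (2026). Comparing two greedy runs that differ in one random price is familiar from online matching (Devanur et al., 2013).

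Section 2 states the main theorem and describes the algorithms. Section 3 applies them to budget allocation, Section 4 proves the lower bound, and Section 5 concludes. The algorithms are analyzed in the appendix.

## 2. Submodular Maximization over Integer Lattice beyond 1 − 1/e

Let $S$ be a set of size $n$, and let $c\in\mathbf Z_+^S$, $w\in\mathbf R_+^S$ and $B\ge0$. Let $f$ be a monotone function on the integer vectors $0\le b\le c$, with $f(0)=0$ and
$$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y).$$
We wish to maximize $f(b)$ subject to $w\cdot b\le B$. We write $\alpha=1-1/e$ and denote the unit vector of $s$ by $\chi_s$. Arithmetic operations and biased coin flips take unit time. The notation $\tilde O$ hides factors polynomial in $\log(2+n\|c\|_\infty)$.

**Theorem 2.1.** *There is a randomized algorithm that, given $\varepsilon\in(0,1/3]$, runs in*
$$\tilde O\big((n^3+2^{O(\varepsilon^2n)}n^2)\,\theta\big)$$
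*time and returns a feasible solution that is $(1-1/e+\varepsilon)$-approximate with probability at least $2/3$.*

For $\varepsilon=C\sqrt{(\log n)/n}$, the running time is polynomial for every constant $C$. It is $\tilde O(n^3\theta)$ when $C$ is a sufficiently small absolute constant.

We use the notation $f(z\mid x)=f(x\vee z)-f(x)$. The following properties are essentially Lemmas 2.2 and 2.3 of Soma et al. (2014).

**Lemma 2.2.** *If $x\le y$, then $f(z\mid x)\ge f(z\mid y)$ for all $z$. Moreover, $f(z\mid x)\le\sum_s f(z(s)\chi_s\mid x)$.*

Coordinates of cost zero can be fixed at capacity and contracted, so we assume $w>0$ and $B>0$. We rescale so that $B=1$, and lower each $c(s)$ to at most $\lfloor1/w(s)\rfloor$.

The optimal value OPT lies between $V_0=\max_s f(c(s)\chi_s)$ and $nV_0$, and we may assume $V_0>0$. Every algorithm below is run for each $V=2^iV_0$ with $0\le i\le\log_2n$, and the best feasible solution found is returned. One of these values satisfies $V\le\mathrm{OPT}\le2V$.

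Exhaustive search takes care of large $\varepsilon$ and small $n$.

**Lemma 2.3.** *A $29/30$-approximate solution can be found deterministically in $\tilde O(2^{O(n)}\theta)$ time.*

Note that $29/30>\alpha+1/3$. Hence Lemma 2.3 proves Theorem 2.1 whenever $\max\{\varepsilon,n^{-1/2}\}>10^{-6}$, since then $n=O(1+\varepsilon^2n)$. Otherwise we increase $\varepsilon$ if necessary and assume $n^{-1/2}\le\varepsilon\le10^{-6}$.

### 2.1. $(1-1/e+\varepsilon)$-Approximation Algorithm

Our subroutine takes a feasible vector $b_0$, capacities $u\le c$, a precision $\eta\in(0,1]$, and a price $\pi(s,k)\ge1$ for each coordinate $s$ and level $k$.

**Algorithm 1** PricedGreedy$(b_0,u,\eta,\pi)$

1. Let $b:=b_0$ and $\beta:=1-w\cdot b_0$. If $\beta=0$, return $b$.
2. For each $s$, let $K_s$ be the set of positive numbers among
$$\min\Big\{u(s),\ \Big\lfloor\frac{\beta}{w(s)}\Big\rfloor,\ \Big\lfloor\frac{(1+\eta)^i\eta\beta}{n\,w(s)}\Big\rfloor\Big\},\qquad i=0,1,2,\dots$$
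3. Let $\tau:=4V/\beta$. While $\tau\ge V/(200\beta)$, perform the following *pass*.
   - *Visit* each $s\in S$ in a fixed order. The visit examines the levels $k\in K_s$ above $b(s)$ in increasing order. It *accepts* $k$, setting $b(s):=k$, if $w\cdot(b\vee k\chi_s)\le1$ and
   $$f(k\chi_s\mid b)\ge\tau\,\pi(s,k)\,w(s)\,(k-b(s)).$$
   - Let $\tau:=\tau/(1+\eta)$.
4. Return $b$.

There are $O(1/\eta)$ passes, and $|K_s|=O(\eta^{-1}\log(2n/\eta))$. For the values of $\eta$ used below, one call therefore takes $\tilde O(n\eta^{-2}\theta)$ time.

Prices are assigned to groups of levels. For $j\ge0$, the *cell* $(s,j)$ consists of the levels $k\in K_s$ with $2^{-j-1}<w(s)k\le2^{-j}$. Its *size* is $2^{-j}$, and empty cells are ignored. For a set $H$ of cells, $\|H\|$ denotes their total size. The price $\pi_H$ equals $1$ on the cells of $H$ and $1+\delta$ elsewhere. We fix
$$\gamma=10^{-5},\qquad\delta=1500\,\varepsilon,$$
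and a sufficiently large absolute constant $\kappa$.

**Algorithm 2** Main algorithm

*Phase 1.* For each $a\in\{2,1,\frac12,\frac14,\dots\}$ with $a\ge\varepsilon$, do the following.

1. Let $m:=\max\{2,\lfloor\gamma/a\rfloor\}$.
2. For each $s$, let $L_s$ consist of those numbers $\min\{k\le c(s):f(k\chi_s)\ge j\gamma aV\}$, for $j=0,\dots,1/\gamma$, that exist.
3. List all singletons $Y\subseteq S$, together with $\lceil4n^2/m^2\rceil$ independent uniformly random pairs $Y\subseteq S$.
4. For each listed $Y$, consider every feasible $b_0$ that vanishes outside $Y$ and has $b_0(s)\in L_s$ on $Y$. Call PricedGreedy$(b_0,c,\gamma a,1)$.

*Phase 2.* Let $u(s):=\max\{k\le c(s):f(k\chi_s)\le100\varepsilon V\}$. Repeat the following $\lceil2^{\kappa\varepsilon^2n}\rceil$ times.

1. Put each cell $(s,j)$ into $H$ independently with probability $p_j=2\delta\exp(-32\delta n2^{-j})$.
2. Call PricedGreedy$(0,u,\delta/100,\pi_H)$.

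The sets $L_s$ and the vector $u$ are found by binary search. In Phase 1 we have $|L_s|=O(1)$, $1/a=O(m)$ and $m=O(\sqrt n)$. Each value of $a$ thus leads to $O(n+n^2/m^2)$ calls of $\tilde O(nm^2\theta)$ time each, which is $\tilde O(n^3\theta)$ in total. Each call in Phase 2 takes $\tilde O(n^2\theta)$ time. This proves the time bound of Theorem 2.1. The approximation guarantee is proved in Appendix A.

### 2.2. Deterministic Algorithm

Randomness can be avoided at the cost of the factor $\sqrt{\log n}$. If $n\le10^{12}$, we use Lemma 2.3. Otherwise we set $\varepsilon=10^{-6}/\sqrt n$ and change Algorithm 2 in two places.

In Phase 1, we split $S$ into $m-1$ blocks of nearly equal size. The random pairs are replaced by all pairs that lie within a block.

In Phase 2, we start with the set $H$ of all cells of size at most $60\delta$ and make $\lceil\sqrt n\rceil$ calls. A visit is *early* if it starts with $w\cdot b<3/4$. After each call, we delete from $H$ every cell in which an early visit accepted a level. Z. Jiang et al. (2026) use a related device: they discard elements chosen early and restart greedy.

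**Theorem 2.4.** *A $(1-1/e+10^{-6}/\sqrt n)$-approximate solution can be found deterministically in $\tilde O(n^{3.5}\theta)$ time.*

The proof is given in Appendix B.

## 3. Applications to Budget Allocation

In the bipartite influence model, $(S,T;E)$ is a bipartite graph, which we may assume has no isolated nodes. The objective is
$$f(b)=\sum_{t\in T}\Big(1-\prod_{s:\,st\in E}\ \prod_{i=1}^{b(s)}(1-p_s^{(i)})\Big).$$
Soma et al. (2014, Section 3) proved that this function and its variant with a competitor are monotone and submodular. For nonuniform costs, they obtained the ratio $1-1/e$ in $O(B^6|S|^5|T|)$ time. Once the inner products are tabulated, we have $\theta=O(|E|)$, and Theorem 2.1 gives the following.

**Theorem 3.1.** *After linear-time preprocessing, budget allocation with nonuniform costs admits a randomized $\big(1-1/e+\Omega(\sqrt{\log|S|/|S|})\big)$-approximation in $\tilde O(|S|^3|E|)$ time. With a competitor, the same ratio is attainable in polynomial time.*

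This is consistent with the hardness result of Feige (1998), which excludes only constant improvements.

## 4. Matching Lower Bound

We now show that the exponent in Theorem 2.1 is optimal. The proof hides an optimal set in an almost symmetric function, as in Nemhauser & Wolsey (1978) and Vondrák (2013). The sharp exponent comes from letting the hidden overlap grow linearly with the size of the query.

**Theorem 4.1.** *Let $\varepsilon\in(0,1/3]$ and $k=\lfloor\varepsilon n/6\rfloor\ge1$. Suppose that a randomized algorithm makes at most $q$ evaluations and, for every monotone submodular set function on $n$ elements, finds a $(1-1/e+\varepsilon)$-approximate solution under the constraint $|X|\le k$ with probability at least $2/3$. Then $q+1\ge\frac23\,2^{\varepsilon k/2}$.*

*Proof.* Put $\lambda=\varepsilon/2$. For $x\in[0,1]$ and $y\ge0$, define
$$z=\max\{0,\ x-2\lambda-\lambda y\},\qquad t=x+y-z,\qquad h(x,y)=1-(1-z)e^{-t}.$$
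Both where $z=0$ and where $z>0$, we have
$$\partial_xh=e^{-t},\qquad \partial_yh=(1-(1+\lambda)z)\,e^{-t}.$$
So $h$ is continuously differentiable. Since $(1+\lambda)z\le(1+\lambda)(1-2\lambda)\le1-\lambda$, both derivatives are positive.

We check that both derivatives are nonincreasing in each variable. The function $t=\min\{x+y,\ 2\lambda+(1+\lambda)y\}$ is nondecreasing in both variables, and $z$ is nondecreasing in $x$. This leaves only the dependence of $\partial_yh$ on $y$ where $z>0$. There,
$$\partial_y^2h=(1+\lambda)\big(\lambda-1+(1+\lambda)z\big)e^{-t}\le0.$$
Consequently, for every $k$-set $O$, the function $f_O(X)=h(|X\cap O|/k,\ |X\setminus O|/k)$ is monotone and submodular. It satisfies $f_O(\emptyset)=0$ and $f_O(O)\ge1-\varepsilon$.

Say that $X$ *reveals* $O$ if the corresponding $z$ is positive. If $X$ does not reveal $O$, then $f_O(X)=f_0(X):=1-e^{-|X|/k}$. If it does, then $(1+\lambda)|X\cap O|>2\lambda k+\lambda|X|$, and hence $|X\cap O|>\lambda k+\lambda|X|/2$. For a fixed $X$ and a uniformly random $O$,
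$$\mathbb E\,2^{|X\cap O|}=\sum_{X'\subseteq X}\Pr(X'\subseteq O)\le(1+k/n)^{|X|}\le e^{\lambda|X|/3}\le2^{\lambda|X|/2}.$$
By Markov's inequality, $X$ reveals $O$ with probability at most $2^{-\lambda k}$.

Fix the random bits of the algorithm and run it on $f_0$. With probability at least $1-(q+1)2^{-\lambda k}$, neither a query nor the output reveals $O$. The run on $f_O$ is then identical, and a feasible output has value at most $\alpha<(\alpha+\varepsilon)(1-\varepsilon)$. Averaging over the random bits gives $(q+1)2^{-\lambda k}\ge2/3$. □

In particular, polynomially many evaluations cannot give a surplus of $\omega(\sqrt{(\log n)/n})$.

## 5. Conclusion

We have shown that the ratio $1-1/e+\varepsilon$ costs $2^{\Theta(\varepsilon^2n)}$ evaluations, up to polynomial factors, for monotone submodular maximization over the integer lattice under a knapsack constraint. In this sense, arbitrary costs and capacities make the problem no harder than a cardinality constraint does. We leave open whether a deterministic polynomial-time algorithm can achieve a surplus of order $\sqrt{(\log n)/n}$.

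## A. Proof of Theorem 2.1

Fix an optimal solution $b^*$, scale $f$ so that $f(b^*)=1$, and consider a run with $V\in[1/2,1]$. We begin with two properties of PricedGreedy. We then show that Phase 1 succeeds if some coordinate of $b^*$ is valuable, and that Phase 2 succeeds otherwise. Lemmas A.1–A.6 also apply to the value of $\varepsilon$ used in Section 2.2.

For $J\subseteq S$, let $b^*_J$ agree with $b^*$ on $J$ and vanish elsewhere. Order $S$ as $s_1,\dots,s_n$ so that $s_i$ maximizes $f(b^*(s)\chi_s\mid b^*_{\{s_1,\dots,s_{i-1}\}})$ among the remaining coordinates. Denote this maximum by $v_i$, and put $v(J)=\sum_{s_i\in J}v_i$. By Lemma 2.2,
$$v_1\ge\dots\ge v_n\ge0,\qquad v(S)=1,\qquad f(b^*_J)\ge v(J).$$

In a call of PricedGreedy, we write $W=1+2\eta$. A *state* is the situation at the start or after a visit, and we denote it by its current vector. The thresholds satisfy
$$\tau\beta\ge2\ \text{ in the first pass},\qquad \tau\beta\ge\tfrac1{400}\ \text{ in every pass},\qquad \tau\beta\le\tfrac1{100}\ \text{ in the last pass}.\tag{1}$$

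**Lemma A.1.** *If $x\le u$ and $w\cdot x\le\beta$, then there is $y\ge x$ with the same support such that $y(s)\in K_s\cup\{0\}$ for all $s$ and $w\cdot y\le W\beta$.*

*Proof.* For $x(s)>0$, take the least $i$ for which $r=(1+\eta)^i\eta\beta/(nw(s))$ is at least $x(s)$. Let $y(s)$ be the corresponding member of $K_s$. Then $x(s)\le y(s)\le r$ and $w(s)r\le(1+\eta)w(s)x(s)+\eta\beta/n$. Summing over $s$ proves the claim. □

**Lemma A.2.** *Let $b$ be a state, and suppose that the latest visit to $s$ used the threshold $\tau$. If $k\in K_s$ and $b\vee k\chi_s$ is feasible, then*
$$f(k\chi_s\mid b)\le\tau\,\pi(s,k)\,w(s)\max\{0,k-b(s)\}.$$
*If the budget test is removed from Algorithm 1, this holds for every $k\in K_s$.*

*Proof.* We may assume $k>b(s)$. The latest visit rejected $k$ at some vector $b'\le b$. No higher level was accepted afterwards, so $b'(s)=b(s)$. The budget test cannot have caused the rejection. Hence $f(k\chi_s\mid b')$ is below the stated bound, and Lemma 2.2 completes the proof. □

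### A.1. The Case $v_1\ge50\varepsilon$

Take the smallest $a\in\{2,1,\frac12,\dots\}$ with $aV\ge v_1$. Then $aV<2v_1$ and $v_1\le a<4v_1$. Thus Phase 1 uses this $a$, with precision $\eta\le4\gamma v_1$. Let $A=\{s_1,\dots,s_m\}$. If $m\ge3$, then $v(A)\le ma\le\gamma$.

**Lemma A.3.** *Suppose that a listed set $Y\subseteq A$ satisfies $v(A\setminus Y)\le\gamma$. Then one of the calls for $Y$ returns a value of at least*
$$\alpha+\min\Big\{\frac1{50},\ \frac{v(Y)}e-\alpha v_{m+1}-\frac{v_1}{100}\Big\}.$$

*Proof.* For $s\in Y$, let $b_0(s)$ be the member of $L_s$ with $j=\lfloor f(b^*(s)\chi_s)/(\gamma aV)\rfloor$. Then $b_0\le b^*_Y$, and $f(b^*(s)\chi_s\mid b_0)\le2\gamma v_1$ for each $s\in Y$. Therefore, for all $b\ge b_0$ and $J\subseteq S\setminus Y$,
$$f(b\vee b^*_J)\ge v(Y\cup J)-4\gamma v_1.\tag{2}$$
If $\beta=0$, then $b_0=b^*$ and we are done. Otherwise, let $y$ be obtained from $b^*_{S\setminus Y}$ by Lemma A.1, and put $d_s=w(s)y(s)/\beta$.

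Choose $z\in S\setminus A$ with the largest $d_z$, and let $d$ be the largest $d_s$ on $S\setminus(A\cup\{z\})$. Define
$$J=S\setminus(Y\cup\{z\}),\qquad D=W-d,\qquad G=1-v_{m+1}-4\gamma v_1.$$
Then $\sum_{s\in J}d_s\le D$. Also $D\ge1/2$, because $d\le W/2$.

The *expenditure* of a state $b$ is $x=w\cdot(b-b_0)/\beta$. Suppose that $x\le1-d$, that every coordinate has been visited, and that the latest visit to each used a threshold of at most $\bar\tau/\beta$. We claim that
$$G-f(b)\le\bar\tau D+\gamma\,\mathbf 1[x>1-400v_1].\tag{3}$$
Let $J'=\{s\in J:x+d_s>1\}$. By the choice of $d$, we have $J'\subseteq A\setminus Y$. Applying Lemmas 2.2 and A.2 and inequality (2) to $J\setminus J'$ gives
$$G-v(J')-f(b)\le\bar\tau\sum_{s\in J\setminus J'}d_s.$$
By (1), a member of $J'$ with $d_s\ge400v_1$ contributes at most $v_1\le\bar\tau d_s$ to $v(J')$. The other members exist only if $x>1-400v_1$, and together they contribute at most $\gamma$. This proves (3).

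If the final state has expenditure at most $1-d$, we apply (3) with $\bar\tau=1/100$. Since $v_{m+1}\le1/3$, the output has value at least $2/3-5\gamma-W/100>\alpha+1/50$.

Otherwise, let $\varphi(x)$ be the value as a function of the expenditure, interpolated linearly between states. During a visit with threshold $\tau$, its slope is at least $\tau\beta$. If the visit starts at expenditure at most $1-d$, then (3) holds at its start with $\bar\tau=(1+\eta)\tau\beta$. This includes the first pass, where $\bar\tau D\ge1$. Hence, with $\nu=1/((1+\eta)D)\le2$,
$$\varphi'(x)\ge\nu\big(G-\varphi(x)-\gamma\,\mathbf 1[x>1-400v_1]\big)$$
for almost all $x\in[0,1-d]$. Integration yields
$$G-\varphi(1-d)\le e^{-\nu(1-d)}\,(G-\varphi(0))+800\gamma v_1.$$
By (2), $G-\varphi(0)$ is at most $1-v_{m+1}-v(Y)$, which lies in $[0,1]$. Moreover,
$$\nu(1-d)=\frac{1-2\eta/D}{1+\eta}\ge1-5\eta,$$
so $e^{-\nu(1-d)}\le1/e+5\eta$. Combining these bounds, we obtain
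$$\varphi(1-d)\ge\alpha+v(Y)/e-\alpha v_{m+1}-824\gamma v_1.$$
Since $824\gamma<1/100$, the lemma follows. □

**Lemma A.4.** *If some listed pair lies in $A$, then Phase 1 finds a solution of value at least $\alpha+\varepsilon$.*

*Proof.* Note that $2/e-\alpha>1/10$. We choose $Y$ and bound $\Delta=v(Y)/e-\alpha v_{m+1}$ as follows.

- If $m=2$, take $Y=A$. Then $\Delta\ge(v_1+v_2)/e-\alpha v_2\ge(2/e-\alpha)v_1$.
- If $m\ge3$ and $v_m\le v_1/2$, take $Y=\{s_1\}$. Then $\Delta\ge(2/e-\alpha)v_1/2$.
- If $m\ge3$ and $v_m>v_1/2$, take the listed pair. Then $\Delta\ge(2/e-\alpha)v_m$.

In each case $v(A\setminus Y)\le\gamma$ and $\Delta\ge v_1/20$. Lemma A.3 gives a value of at least $\alpha+v_1/50\ge\alpha+\varepsilon$. □

### A.2. The Case $v_1<50\varepsilon$

In Phase 2 we have $\beta=1$, $\eta=\delta/100$ and $\delta\le0.0015$. The assumption on $v_1$ implies $b^*\le u$. Let $y$ be obtained from $b^*$ by Lemma A.1, and put $d_s=w(s)y(s)$. Then $f(y)\ge1$ and $\sum_sd_s\le W$.

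By the choice of $u$, a visit increases $f$ by at most
$$g:=100\varepsilon=\delta/15.$$
By (1), it therefore spends at most $400g\le30\delta$.

We analyze the *free run*, in which the budget test is removed. Let $\Lambda=1+\delta/4$ and $F=1-e^{-\Lambda}$. By Lemmas 2.2 and A.2, the free run ends with value at least $1-(1+\delta)W/100>F$. For $x\in[0,F]$, let $b_x$ be its last state of value at most $x$, and let $\tau_x$ be the threshold of the next visit. Then
$$f(b_F)>F-g\ge\alpha+\delta/12-\delta/15\ge\alpha+\varepsilon.$$
If $w\cdot b_F\le1$, the actual run agrees with the free run up to $b_F$ and hence succeeds. It remains to bound $w\cdot b_F$.

For $y(s)>0$, let $C_s$ be the cell containing $y(s)$. Its size is less than $2d_s$. Call $s$ *light* if $0<d_s\le30\delta$. At a state $b$, we say that $s$ is

- *hot* if it has been visited and $f(y(s)\chi_s\mid b)>\tau d_s$, where $\tau$ is the threshold of its latest visit;
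- *served* if it is light, $C_s\in H$, and $b(s)\ge y(s)/2$.

A hot coordinate is light, because its marginal value is at most $g$ and $\tau\ge1/400$. It also has $C_s\notin H$, by Lemma A.2.

Equip $[0,F]$ with the measure $d\mu=dx/(1-x)$, which has total mass $\Lambda$ and density at most $3$. Let $\sigma_s$ be the measure of the set of $x$ for which $s$ is hot at $b_x$. Let $\rho_s$ be the measure of the set of $x$ for which $s$ is served at $b_x$. Put
$$\Gamma=\sum_sd_s\,(\delta\sigma_s-\rho_s/2).$$

**Lemma A.5.** *Let $N$ be the amount spent, up to $b_F$, in accepting levels of price $1+\delta$. Then*
$$w\cdot b_F+\delta N\le1+0.3\,\delta+(1+\eta)\Gamma.\tag{4}$$
*Moreover, every state $b'$ preceding $b_F$ satisfies $w\cdot(b_F-b')\le1.2\,\mu([f(b'),F])$.*

*Proof.* Define
$$\Pi(x)=W+\sum_sd_s\Big(\delta\,\mathbf 1[s\text{ hot at }b_x]-\tfrac12\mathbf 1[s\text{ served at }b_x]\Big),$$
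so that $1/2\le\Pi(x)\le(1+\delta)W$. We claim that
$$1-x\le(1+\eta)\,\tau_x\,\Pi(x).\tag{5}$$
If the next visit belongs to the first pass, this follows from $\tau_x\ge2$. Otherwise, the latest visit to each $s$ used a threshold $\tau\le(1+\eta)\tau_x$. By Lemma A.2 and the definitions, $f(y(s)\chi_s\mid b_x)$ is at most $(1+\delta)\tau d_s$ if $s$ is hot, at most $\tau d_s/2$ if $s$ is served, and at most $\tau d_s$ otherwise. These marginals sum to at least $f(y)-f(b_x)\ge1-x$, which proves (5).

In each visit, the spending weighted by prices is at most the gain divided by the threshold. Summing over the visits up to $b_F$, we obtain
$$w\cdot b_F+\delta N\le\int_0^F\frac{dx}{\tau_x}\le(1+\eta)\int\Pi\,d\mu=(1+\eta)(W\Lambda+\Gamma).$$
Since $(1+\eta)W\Lambda\le1+0.3\delta$, this gives (4). The same computation on $[f(b'),F]$ gives the second assertion, because $(1+\eta)(1+\delta)W\le1.2$. □

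The next lemma compares the harm of one surcharge with the benefit of removing it.

**Lemma A.6.** *Let $s$ be light. Consider two free runs whose sets $H^-$ and $H^+$ differ only in that $C_s\in H^+\setminus H^-$. With superscripts indicating the run,*
$$\sigma_s^+=\rho_s^-=0\qquad\text{and}\qquad\sigma_s^-\le\rho_s^++\delta/5.$$

*Proof.* The equalities hold because a hot coordinate has $C_s\notin H$ and a served one has $C_s\in H$.

A level rejected at price $1$ is also rejected at price $1+\delta$. Hence the two runs agree until the run with $H^+$ first accepts a level of $C_s$.

Suppose that $s$ is hot at $b_x^-$, and that this state follows the $i$th visit. The run with $H^+$ must accept a level of $C_s$ within its first $i$ visits. Otherwise it would reach the same state, and $s$ would be hot although $C_s\in H^+$.

The visit containing the first such acceptance starts at a common state of value at most $x$, so it ends with value at most $x+g$. All levels of $C_s$ exceed $y(s)/2$, so $s$ is served from then on. Thus $s$ is served at $b^+_{x'}$ for every $x'\in[x+g,F]$. Taking the infimum over such $x$ gives $\sigma_s^-\le\rho_s^++3g=\rho_s^++\delta/5$. □

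**Lemma A.7.** *In one repetition of Phase 2, $w\cdot b_F\le1$ holds with probability at least $\frac1{4000}\exp(-768000\,\delta^2n)$.*

*Proof.* The total amount spent in accepting levels of one cell is at most the size of that cell. Hence $w\cdot b_F-N\le\|H\|$, and (4) gives
$$(1+\delta)\,w\cdot b_F\le1+0.3\delta+Z,\qquad Z:=(1+\eta)\Gamma+\delta\|H\|.$$
It therefore suffices that $Z\le\delta/2$.

Let $\mathbb P$ be the distribution of $H$ in the algorithm. Let $\mathbb Q$ be the product distribution obtained by raising the probability of $C_s$ to $2\delta$ for every light $s$. All expectations below are taken under $\mathbb Q$.

Fix a light $s$ and condition on all cells except $C_s$. By Lemma A.6, the conditional expectation of $\delta\sigma_s-\rho_s/2$ is
$$(1-2\delta)\,\delta\sigma_s^--\delta\rho_s^+\le\delta^2/5.$$
Coordinates that are not light contribute nothing to $\Gamma$, so $\mathbb E\Gamma\le W\delta^2/5$.

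Next, put $t_j=32\delta n2^{-j}$. Since $te^{-t}\le2\int_{t/2}^te^{-r}dr$, we have
$$n\sum_{j\ge0}p_j2^{-j}=\frac1{16}\sum_{j\ge0}t_je^{-t_j}\le\frac18.$$
The raised cells have total size at most $2W$, so $\mathbb E\|H\|\le1/8+4\delta W$. Together, these bounds give $\mathbb EZ\le\delta/4$.

Let $X$ be the sum of $d_s$ over the light $s$ with $C_s\in H$. Then
$$Z\ge-\tfrac12(1+\eta)\Lambda X\ge-X,\qquad\mathbb EX\le3\delta,\qquad\operatorname{Var}X\le30\delta\,\mathbb EX\le90\delta^2.$$
Hence $\mathbb E(\delta/2+X)^2\le103\delta^2$. By the Cauchy–Schwarz inequality,
$$\frac\delta4\le\mathbb E\Big[\frac\delta2-Z\Big]\le\mathbb E\Big[\Big(\frac\delta2+X\Big)\mathbf 1[Z\le\delta/2]\Big]\le\delta\sqrt{103\,\mathbb Q(Z\le\delta/2)}.$$
Thus $\mathbb Q(Z\le\delta/2)\ge1/2000$. Markov's inequality gives $\mathbb Q(X>12000\delta)\le1/4000$. So the event
$$\mathcal E=\{Z\le\delta/2,\ X\le12000\delta\}$$
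has $\mathbb Q(\mathcal E)\ge1/4000$.

Finally, consider the ratio $\mathbb Q(H)/\mathbb P(H)$. A raised cell outside $H$ contributes a factor of at most $1$. A raised cell $C_s=(s,j)$ in $H$ contributes $\exp(32\delta n2^{-j})\le\exp(64\delta nd_s)$. On $\mathcal E$, the ratio is therefore at most $\exp(64\delta nX)\le\exp(768000\delta^2n)$. This gives the claimed bound on $\mathbb P(\mathcal E)$. □

We can now finish the proof of Theorem 2.1. Suppose first that $v_1\ge50\varepsilon$. A random pair lies in $A$ with probability at least $m^2/(2n^2)$, so Lemma A.4 applies with probability at least $1-e^{-2}>2/3$.

Suppose next that $v_1<50\varepsilon$. Since $\delta=1500\varepsilon$ and $\varepsilon^2n\ge1$, Lemma A.7 shows that each repetition of Phase 2 succeeds with probability $2^{-O(\varepsilon^2n)}$. For a sufficiently large absolute constant $\kappa$, some repetition succeeds with probability at least $2/3$. □

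## B. Proof of Theorem 2.4

For each $a$, Phase 1 lists $O(n^2/m)$ sets, and each costs $\tilde O(nm^2\theta)$ time. Since $m\le10\sqrt n$, the total is $\tilde O(n^{3.5}\theta)$. Phase 2 takes $\tilde O(n^{2.5}\theta)$ time.

If $v_1\ge50\varepsilon$, two members of $A$ share a block, and Lemma A.4 applies.

Assume now that $v_1<50\varepsilon$. For a contradiction, suppose that $w\cdot b_F>1$ in the free run corresponding to each call of Phase 2. An early visit ends with $w\cdot b<3/4+30\delta\le0.8$. Hence the early visits are the same in the actual and free runs, and they all precede $b_F$.

For the $r$th call, we use the following notation.

- $H_r$ is the set of cells of price $1$.
- $M_r$ is the amount that early visits spend at price $1$.
- $\omega_r$ is the sum of $d_s$ over the light $s$ with $C_s\in H_r\setminus H_{r+1}$.
- $\Omega_r=\omega_1+\dots+\omega_{r-1}$.

A cell is deleted as soon as it contributes to some $M_r$, and it contributes at most its size. Therefore
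$$\sum_rM_r\le\|H_1\|\le120\delta n=0.18\sqrt n.\tag{6}$$

Every light $s$ has $C_s\in H_1$. So the sum of $d_s$ over the coordinates that are ever hot in call $r$ is at most $\Omega_r$.

A coordinate counted in $\omega_r$ is served from the end of the last early visit on. More than $0.2$ is spent between that state and $b_F$, so the second assertion of Lemma A.5 gives $\rho_s\ge1/6$. Thus $\Gamma\le\delta\Lambda\Omega_r-\omega_r/12$. Combining this with (4) and $w\cdot b_F>1$, we obtain
$$\delta N+\omega_r/12<0.3\delta+2\delta\Omega_r.$$
Whenever $\Omega_r\le1/10$, it follows that $\omega_r<6\delta$ and $N<1/2$. Since $6\delta\lceil\sqrt n\rceil\le0.018$, induction shows that $\Omega_r\le1/10$ in every call.

The early visits of a call spend at least $3/4$. Hence $M_r\ge3/4-N>1/4$ for every $r$, and $\sum_rM_r>\sqrt n/4$. This contradicts (6). □

## C. Proof of Lemmas

### C.1. Proof of Lemma 2.2

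Let $x\le y$. Submodularity and monotonicity give
$$f(x\vee z)+f(y)\ge f(y\vee z)+f((x\vee z)\wedge y)\ge f(y\vee z)+f(x),$$
which is the first assertion. For the second, join the vectors $z(s)\chi_s$ to $x$ one at a time, and apply the first assertion to each increment. □

### C.2. Proof of Lemma 2.3

Let $h=V/(30n)$. Enumerate all $j\in\mathbf Z_+^S$ with $\sum_sj(s)\le60n$. There are at most $2^{61n}$ such vectors. For each of them, start from $b=0$ and process the coordinates in a fixed order. Set $b(s)$ to the least $k\le c(s)$ with $f(k\chi_s\mid b)\ge j(s)h$, which is found by binary search. Abandon $j$ if no such $k$ exists. Return the best feasible result.

Suppose that $V\le\mathrm{OPT}\le2V$, and let $b^*$ be optimal. Consider the vector defined successively by $j(s)=\lfloor f(b^*(s)\chi_s\mid b)/h\rfloor$. It produces $b\le b^*$, so $b$ is feasible. We also have $h\sum_sj(s)\le f(b)\le2V$, so this vector is enumerated.

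Once $s$ has been processed, $f(b^*(s)\chi_s\mid b)\le h$, and this remains true as $b$ grows. By Lemma 2.2, the final vector satisfies $f(b^*)-f(b)\le nh\le\mathrm{OPT}/30$. □
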